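\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{result}[theorem]{Result}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\fr}{\mathfrak}
\newcommand{\A}{\mathbf{A}}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\SU}{SU}
\DeclareMathOperator{\U}{U}
\DeclareMathOperator{\Ort}{O}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\depth}{depth}

\title{Non-degenerate Stationary Gaussian Processes on Compact\\
Homogeneous Spaces: beyond multiplicity one}
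\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian process can interpolate arbitrary noise-free data only if its kernel is strictly positive definite.
On a compact homogeneous space, stationary kernels are described by one positive semi-definite matrix per irreducible representation, but this description does not say which of them are strict.
The known criteria concern spaces such as spheres and tori, where the matrices are scalars.
In this work, we treat matrices of any size.
We give a condition on the set of representations present in a kernel, stated in terms of a polyhedral cone and of the normalizer of the isotropy group.
On every homogeneous space of a compact connected Lie group, it implies strictness when the non-zero matrices are invertible, and for almost every orientation of the matrices otherwise.
It is also necessary under a geometric hypothesis, which we verify for Lie groups, Gelfand pairs, Stiefel manifolds, real, complex and quaternionic flag manifolds, quotients of semisimple groups by tori, and all products of these.
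On a Stiefel manifold $\mathrm{V}(p,n)$ with $n>2p$ the condition becomes a parity test, and on a full flag manifold it asks for every irreducible representation of the Weyl group to appear infinitely often.
\end{abstract}

\noindent\textbf{Keywords:} Gaussian processes, strictly positive definite kernels, stationarity, homogeneous spaces, Stiefel manifolds, flag manifolds.

\section{Introduction}

Gaussian processes often serve as surrogates for deterministic functions, such as the output of a simulator.
The observations then carry no noise, and the model has to reproduce them exactly, wherever they were taken.
Whether it can do so is a property of the prior, and one would like to read this property off the parameters which define the prior.

When the inputs are rotations, frames or nested subspaces, the natural priors are the stationary ones.
Following Yaglom \cite{yaglom}, Azangulov, Smolensky, Terenin and Borovitskiy \cite[Theorems 1 and 2]{astb} describe the stationary kernels on compact Lie groups and their homogeneous spaces as series over irreducible representations, and develop algorithms for these series.
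Their description guarantees that kernel matrices are positive \emph{semi}-definite.
In this work, we sharpen it by studying when all of these matrices are invertible.
Our focus is on spaces, including the Stiefel manifolds used in the experiments of \cite{astb}, where a representation can occur more than once.

\paragraph{Notation.}
Throughout, $G$ is a compact connected Lie group, $H$ is a closed subgroup, and $X=G/H$ has base point $o$.
The identity component of a group $K$ is $K_0$, and its Lie algebra is $\fr k$.
We fix an invariant inner product on $\fr g$ and let $\fr m=\fr h^\perp$.
Irreducible unitary representations $(\pi_\lambda,V_\lambda)$ are indexed by their highest weights $\lambda$, which we call \emph{signatures}.
The space of $K$-fixed vectors is $V_\lambda^K$.
All measures are complex and finitely supported, apart from Haar measures.

\subsection{Kernels and Noise-free Conditioning}

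A Hermitian kernel $k$ on $X$ is \emph{strictly positive definite}, or \emph{strict} for short, if
\[
\sum_{i,j=1}^n c_i\overline{c_j}\,k(x_i,x_j)>0
\]
for all distinct $x_1,\dots,x_n\in X$ and all non-zero $c\in\C^n$.
For a real kernel, this says that the values of $f\sim\mathrm{GP}(0,k)$ at distinct points always have a joint density, so that $f$ can be conditioned on any exact observations.
The kernel is \emph{stationary} if $k(gx,gx')=k(x,x')$ for all $g\in G$.
We assume all kernels are continuous, and allow complex values.

\subsection{Strict Positive Definiteness on Spheres and Tori}

Two classical cases indicate what to expect.
On a sphere of dimension at least two, a stationary kernel is strict if and only if its expansion contains infinitely many even and infinitely many odd degrees \cite{cms}.
On a torus, it is strict if and only if its frequencies meet every coset of every finite-index subgroup of the frequency lattice \cite{ef}.
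Both criteria involve congruences, and the first also asks the frequencies to go to infinity.
In general, the congruences will be replaced by representations of finite, possibly non-abelian, groups.
Going to infinity will be replaced by moving away from certain faces of a cone.

\subsection{Previous Work and Contributions}

The criterion for spheres is due to Chen, Menegatto and Sun \cite{cms}, and the one for tori to Emonds and F\"uhr \cite{ef}, who also survey earlier work on the circle.
Criteria are further known for compact two-point homogeneous spaces \cite{bm}, for products of two such spaces \cite{bm2,gmp}, and for complex spheres \cite{gm}.
In all of these cases $\dim V_\lambda^H\le 1$, and the zonal spherical functions are explicit.

Less is known on general spaces.
Allali and Przebinda \cite{ap} give a sufficient condition on compact groups.
Guella and J\"ager \cite{gj} reduce certain non-invariant problems on homogeneous manifolds to the invariant one.
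Most recently, Said, Da Costa, Steinert and Mostajeran \cite[Theorem 3.1]{sdsm} show that a stationary kernel on a compact homogeneous space is universal if and only if \emph{all} of its coefficient matrices are invertible.
Universality implies strictness, but already on a sphere it is much stronger.

Our main result, Theorem~\ref{thm:main}, places no restriction on $\dim V_\lambda^H$ and uses no formula for spherical functions.
It provides the following.
\begin{enumerate}
\item A sufficient condition for strictness, valid on every space $G/H$.
\item A proof that this condition is necessary on the spaces we call \emph{tame}. These include all of the spaces with known criteria listed above, all of the compact examples in \cite{astb}, and many others.
\item For singular coefficient matrices, a proof that the same condition suffices for almost every choice of their eigenvectors.
\end{enumerate}
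We know of no space which fails to be tame, but we have not proved that none exists.

The proofs borrow two classical devices.
One is the treatment of vanishing sums of rational functions by repeated differentiation, as in \cite{brm,voloch}.
The other is reduction of a finitely generated ring modulo a maximal ideal, which goes back to Malcev, and which here replaces the theorem of Laurent used in \cite{ef}.

\section{Strictly Positive Definite Stationary Kernels}

\subsection{Stationary Kernels and their Spectra}

We start from the description of stationary kernels, in its complex form.

\begin{result}[{\cite[Theorem 5]{yaglom}}]\label{res:yaglom}
The stationary positive semi-definite kernels on $X$ are the series
\begin{equation}\label{eq:yaglom}
k(g_1H,g_2H)=\sum_\lambda \tr\big(\A^{(\lambda)}\pi_\lambda(g_2^{-1}g_1)\big),
\end{equation}
where $\A^{(\lambda)}$ is a positive semi-definite operator on $V_\lambda^H$, extended by zero to its orthogonal complement, and $\sum_\lambda\tr\A^{(\lambda)}<\infty$.
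\end{result}

We call $S=\{\lambda:\A^{(\lambda)}\ne0\}$ the \emph{spectrum} of $k$.
We say that $k$ has \emph{full rank} if $\A^{(\lambda)}$ is invertible on $V_\lambda^H$ for all $\lambda\in S$.
This is automatic when $\dim V_\lambda^H\le1$.
It also holds for bi-invariant kernels on $G$, and for all kernels obtained by the generalized periodic summation of \cite{astb}, since their matrices are scalar.

For a measure $\mu=\sum_jc_j\delta_{g_jH}$ and $v\in V_\lambda^H$, write $\pi_\lambda(\mu)v=\sum_jc_j\pi_\lambda(g_j)v$.
Then
\begin{equation}\label{eq:quadratic}
\sum_{i,j}c_i\overline{c_j}\,k(g_iH,g_jH)=\sum_{\lambda\in S}\big\|\pi_\lambda(\mu)(\A^{(\lambda)})^{1/2}\big\|_{\mathrm{HS}}^2 .
\end{equation}
We say that $\mu$ \emph{annihilates} $\lambda$ if $\pi_\lambda(\mu)$ vanishes on $V_\lambda^H$.
By \eqref{eq:quadratic}, a kernel is not strict if some $\mu\neq0$ annihilates its whole spectrum.
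For full-rank kernels, the converse holds too.

\subsection{The Depth of a Signature}

Put $W_\lambda=V_\lambda^{H_0}$ and $\Gamma=\{\lambda:W_\lambda\ne0\}$.
The set $\Gamma$ is a finitely generated monoid, as recalled in Appendix~\ref{app:algebra}, so it generates a rational polyhedral cone $\mathcal C$.
For a face $F$ of $\mathcal C$, let
\[
K_F=\{g\in G:\ \pi_\lambda(g)v=v\text{ for all }\lambda\in\Gamma\cap F\text{ and }v\in W_\lambda\}.
\]
This is a closed subgroup containing $H_0$.
Signatures in $F$ cannot distinguish between points in the same fiber of $G/H_0\to G/K_F$.

\begin{definition}
A face $F$ is \emph{degenerate} if $\dim K_F>\dim H$.
The \emph{depth} of $\lambda\in\Gamma$ is its distance to the union of the degenerate faces, or $\infty$ if there are none.
\end{definition}

Depth is not distance to the boundary of $\mathcal C$: signatures on a non-degenerate face can be arbitrarily deep.

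\subsection{The Criterion}

Let $N$ be the normalizer of $H_0$ in $G$, and let $M=N/H_0$.
The group $M$ acts on every $W_\lambda$, so $N$ normalizes every $K_F$.
It contains the finite group $\bar H=H/H_0$.
We write $Q$ for the centralizer of $M_0$ in $M$.
Its identity component $Q_0$ is a torus which is central in $Q$.

\begin{definition}\label{def:rich}
A spectrum $S$ is \emph{rich} if, for every finite subgroup $\Phi\subseteq M$ and every irreducible representation $\rho$ of $\Phi$ with a non-zero $(\Phi\cap\bar H)$-fixed vector,
\[
\sup\{\depth(\lambda):\ \lambda\in S,\ \rho\text{ occurs in }W_\lambda\}=\infty .
\]
\end{definition}

For connected $H$, this says that every irreducible representation of every finite subgroup of $N/H$ occurs in $V_\lambda^H$ for arbitrarily deep $\lambda\in S$.

\begin{definition}
The space $G/H$ is \emph{tame} if one can choose an element $z_F\in\fr k_F\setminus\fr h$ for every degenerate face $F$, in such a way that those $z_F$ which lie outside $\fr n$ commute with one another.
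\end{definition}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $G$ be a compact connected Lie group, let $H$ be any closed subgroup, and let $k$ be a kernel of the form \eqref{eq:yaglom} with spectrum $S$.
\begin{enumerate}
\item[\textup{(i)}] If $S$ is rich and $k$ has full rank, then $k$ is strict.
\item[\textup{(ii)}] If $S$ is rich and $\mathbf U_\lambda$ are independent Haar-distributed unitary operators on $V_\lambda^H$, then the kernel with coefficients $\mathbf U_\lambda\A^{(\lambda)}\mathbf U_\lambda^*$ is almost surely strict, whatever the ranks of the $\A^{(\lambda)}$.
\item[\textup{(iii)}] If $S$ is not rich, then for some $D<\infty$ the part of \eqref{eq:yaglom} with $\depth(\lambda)\ge D$ is not strict.
If moreover $G/H$ is tame, then $k$ itself is not strict.
\end{enumerate}
In particular, a full-rank stationary kernel on a tame space is strict if and only if its spectrum is rich.
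On any space, it suffices to check Definition~\ref{def:rich} for subgroups $\Phi\subseteq Q$.
\end{theorem}

\begin{proof}
Appendix~\ref{app:proofs}.
\end{proof}

Part (ii) cannot be extended to every orientation.
On $X=\SO(3)$ with $H$ trivial, let $\A^{(\lambda)}$ be a positive multiple of the projection onto $V_\lambda^{\SO(2)}$ for every $\lambda$.
The spectrum is then as large as possible, but the process is constant along the fibers of $\SO(3)\to\mathbb S_2$.

\section{Techniques for Detecting Annihilating Measures}

Sufficiency is the harder direction, and we prove it in two steps.
The first shows that deep signatures cannot cancel between different cosets of $Q$.
We regard $Q\subseteq N/H_0$ as a subset of $G/H_0$.
A \emph{cocharacter} of $Q_0$ is a homomorphism $z$ from the circle to $Q_0$, and its pairing with a character $\chi$ is an integer $\langle\chi,z\rangle$.

\begin{proposition}\label{prop:local}
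Let $\lambda_n\in\Gamma$ satisfy $\depth(\lambda_n)\to\infty$.
Suppose $W_{\lambda_n}$ contains a character $\chi_n$ of $Q_0$, where $|\langle\chi_n,z\rangle|\to\infty$ for every non-trivial cocharacter $z$.
If a measure $\mu$ on $G/H_0$ annihilates every $\lambda_n$, then its restriction $\mu|_Q$ annihilates $\lambda_n$ for all large $n$.
\end{proposition}

\begin{proof}
Appendix~\ref{app:proofs}.
\end{proof}

The second step passes from $Q$ to its finite subgroups, and also supplies the characters $\chi_n$.
On an irreducible representation $\tau$ of $Q$, the central torus $Q_0$ acts by a character, which we denote by $\chi_\tau$.

\begin{proposition}\label{prop:finite}
Let $\nu\ne0$ be a measure on $Q$ which is right-invariant under $J=Q\cap\bar H$.
Let $Z$ be a finite set of non-trivial cocharacters, and let $D<\infty$.
There are a finite group $J\subseteq\Phi\subseteq Q$ and an irreducible representation $\rho$ of $\Phi$, with a non-zero $J$-fixed vector, such that every irreducible representation $\tau$ of $Q$ containing $\rho$ satisfies
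\[
\tau(\nu)\ne0,\qquad |\langle\chi_\tau,z\rangle|>D\quad\text{for all }z\in Z.
\]
\end{proposition}

\begin{proof}
Appendix~\ref{app:proofs}.
\end{proof}

\section{Criteria for Lie Groups, Stiefel Manifolds and Flag Manifolds}

To apply Theorem~\ref{thm:main} in both directions, we need to know which spaces are tame.

\begin{proposition}\label{prop:tame}
The space $G/H$ is tame in each of the following cases.
\begin{enumerate}
\item[\textup{(a)}] Either $\fr n=\fr g$, or $\fr n$ is a maximal subalgebra of $\fr g$.
\item[\textup{(b)}] $G$ is semisimple and $H_0$ is a torus.
\item[\textup{(c)}] $(G,H)$ is a Gelfand pair, meaning that $\dim V_\lambda^H\le1$ for all $\lambda$.
\item[\textup{(d)}] $G/H$ is a manifold of flags of any type in $\R^n$, $\C^n$ or $\mathbb H^n$, with $G=\SO(n)$, $\U(n)$ or $\mathrm{Sp}(n)$.
\item[\textup{(e)}] $G/H=G_1/H_1\times G_2/H_2$ with $G=G_1\times G_2$, and both factors are tame.
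\end{enumerate}
\end{proposition}

\begin{proof}
Appendix~\ref{app:proofs}.
\end{proof}

Tameness depends only on $G$ and $H_0$, so (d) also covers oriented flag manifolds and all real Stiefel manifolds.
We now make richness explicit in three families.
The corollaries are stated for full-rank kernels.
For all other stationary kernels, the stated condition is necessary, and is sufficient for almost every orientation.

\subsection{Compact Lie Groups}

Take $H$ trivial, so that stationary kernels are the left-invariant ones.
Let $\lambda^{(i)}$ be the component of $\lambda$ along the $i$th simple ideal of $\fr g$.

\begin{corollary}
A full-rank left-invariant kernel on $G$, in particular a bi-invariant one, is strict if and only if the following holds.
For every character $\omega$ of a finite central subgroup, and every $D$, there is a $\lambda\in S$ such that this subgroup acts on $V_\lambda$ by $\omega$ and $|\lambda^{(i)}|\ge D$ for all $i$.
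\end{corollary}

\begin{proof}
Here $M=G$, so the space is tame and $Q$ is the center of $G$.
The algebra $\fr k_F$ is the sum of the simple ideals along which $F$ has zero component.
Hence $\depth(\lambda)=\min_i|\lambda^{(i)}|$.
\end{proof}

\subsection{Stiefel Manifolds}

Let $\mathrm V(p,n)=\SO(n)/\SO(n-p)$, with $p\ge2$ and $n>2p$.
Then $M=\Ort(p)$.
By Gelbart \cite{gelbart}, $\Gamma$ consists of the integer tuples $\lambda_1\ge\dots\ge\lambda_p\ge0$, and $W_\lambda$ is the restriction to $\Ort(p)$ of the irreducible representation of $\GL(p)$ with highest weight $\lambda$.

\begin{corollary}\label{cor:stiefel}
A full-rank stationary kernel on $\mathrm V(p,n)$ is strict if and only if $\lambda_1-\lambda_p$ is unbounded both among the $\lambda\in S$ with $\sum_i\lambda_i$ even and among those with $\sum_i\lambda_i$ odd.
\end{corollary}

\begin{proof}
We have $\fr g=\fr h\oplus\fr{so}(p)\oplus(\R^{n-p}\otimes\R^p)$.
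The last summand is $N$-irreducible, has no $H$-fixed vectors, and generates $\fr g$.
So for $F\ne\{0\}$, the $N$-invariant algebra $\fr k_F\neq\fr g$ lies in $\fr h\oplus\fr{so}(p)$.
Since $\fr{sl}(p)$ is simple, a non-zero element of $\fr{so}(p)$ kills $W_\lambda$ exactly when $\lambda_1=\lambda_p$.
Thus the degenerate faces are $\{0\}$ and the ray $\lambda_1=\lambda_p$, and depth is comparable to $d=\lambda_1-\lambda_p$.

If $p\ge3$, then $Q=\{\pm\mathbf I\}$, and $-\mathbf I$ acts by $(-1)^{\sum_i\lambda_i}$.
If $p=2$, then $Q=\SO(2)$ acts with weights $d,d-2,\dots,-d$.
The subgroup $\{\pm\mathbf I\}$ again requires both parities.
Conversely, each character of a finite subgroup of $\SO(2)$ occurs whenever $d$ is large and has the appropriate parity.
\end{proof}

For example, the single ray of signatures $(j,0,\dots,0)$ gives a strict kernel.
The set of all signatures with $\lambda_1-\lambda_p\le100$ does not.

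\subsection{Full Flag Manifolds}

Let $G$ be simple, with maximal torus $T$.
Then $M$ is the Weyl group, and $W_\lambda=V_\lambda^T$ is the zero weight space.

\begin{corollary}
A full-rank stationary kernel on $G/T$ is strict if and only if every irreducible representation of the Weyl group occurs in $V_\lambda^T$ for infinitely many $\lambda\in S$.
\end{corollary}

\begin{proof}
Since $\fr n=\fr h$, the proof of Proposition~\ref{prop:tame}(b) shows that a degenerate face has $\fr k_F=\fr g$, so that $F=\{0\}$.
Hence $\depth(\lambda)=|\lambda|$.
It suffices to test $\Phi=M$, since every irreducible representation of a subgroup occurs in an irreducible representation of $M$.
\end{proof}

This obstruction has no counterpart in multiplicity one.
On $\SU(3)/T$, the symmetric powers $\mathrm{Sym}^{3j}\C^3$ have one-dimensional zero weight spaces, on which both characters of the Weyl group occur infinitely often.
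A kernel with this spectrum is nevertheless not strict, because the two-dimensional representation is missing.

\section{Conclusion}

We have given a condition on the spectrum of a stationary kernel which rules out singular kernel matrices on an arbitrary homogeneous space of a compact connected Lie group.
It involves two invariants of the space: the degenerate faces of its cone of signatures, and the action of the normalizer on fixed vectors.
On tame spaces, the condition is exact.
We leave open whether every space is tame.
A positive answer would remove the only hypothesis on the space in Theorem~\ref{thm:main}.

\appendix

\section{The Algebra of Highest Weight Functions}\label{app:algebra}

Let $G_\C$ be the complexification of $G$, and let $e_\lambda\in V_\lambda$ be a unit highest weight vector.
For $v\in V_\lambda$, define the regular function
\[
f_v(g)=\langle\pi_\lambda(g)v,e_\lambda\rangle,\qquad g\in G_\C .
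\]
The map $v\mapsto f_v$ is injective by irreducibility.
Writing $f^x(g)=f(gx)$, we have $f_v^x=f_{\pi_\lambda(x)v}$.
For $v\in V_\lambda$ and $v'\in V_{\lambda'}$, we have $f_vf_{v'}=f_{v''}$, where $v''$ is the projection of $v\otimes v'$ to $V_{\lambda+\lambda'}$.
Products of non-zero functions are non-zero, as $G_\C$ is an irreducible variety.

Let $R_\lambda=\{f_v:v\in W_\lambda\}$.
A measure $\mu=\sum_jc_j\delta_{x_jH_0}$ on $G/H_0$ annihilates $\lambda$ if and only if $\sum_jc_jf^{x_j}=0$ for all $f\in R_\lambda$.
The graded algebra $R=\bigoplus_\lambda R_\lambda$ consists of the invariants of a maximal unipotent subgroup in the coordinate ring of the affine variety $G_\C/(H_0)_\C$.

\begin{result}[Had\v ziev--Grosshans, {\cite[Theorem 9.4]{grosshans}}]
If a complex reductive group acts on an affine variety, the algebra of regular functions invariant under a maximal unipotent subgroup is finitely generated.
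\end{result}

Fix non-zero generators $f_i\in R_{\gamma_i}$ of $R$.
The monomials $\prod_if_i^{a_i}$ with $\sum_ia_i\gamma_i=\lambda$ span $R_\lambda$.
The $\gamma_i$ generate $\Gamma$, and those lying in a face $F$ generate $\Gamma\cap F$.

\begin{lemma}\label{lem:basic}
Let $F$ be a face of $\mathcal C$.
\begin{enumerate}
\item[\textup{(a)}] If $\lambda=\sum_ia_i\gamma_i$ with $a_i\geq 0$ is within distance $D$ of $F$, then the $a_i$ with $\gamma_i\notin F$ are bounded in terms of $D$.
\item[\textup{(b)}] If $\eta\in\Gamma$ is in the relative interior of $F$ and $\gamma\in\Gamma\cap F$, then $r\eta-\gamma\in\Gamma$ for some integer $r\ge1$.
\item[\textup{(c)}] If a connected subgroup $K\subseteq G$ fixes a non-zero product $f_vf_{v'}$ under right translation, then $v$ is an eigenvector of $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), apply a linear functional which vanishes on $F$ and is positive on $\mathcal C\setminus F$.
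For (b), write $\eta$ as a combination of all $\gamma_i\in F$ with strictly positive rational coefficients, and take $r$ large and divisible.
For (c), the group $K$ preserves the zero divisor of $f_vf_{v'}$, and hence, being connected, each of its components.
So for $x\in K$, the ratio $f_v^x/f_v$ is regular on $G_\C$.
Its numerator and denominator transform by the same character under left translation by the Borel subgroup opposite to $e_\lambda$.
The ratio therefore descends to the flag variety, which is projective, and is constant.
\end{proof}

The variety $G_\C$ is rational, so we identify its function field with $\C(t_1,\dots,t_d)$.
Let $\deg u$ be the larger of the total degrees of the numerator and denominator of $u$ in lowest terms, with $\deg 0=0$.
Degree is subadditive under sums, products and quotients, and $\deg\partial u\le2\deg u$ for each coordinate derivative $\partial$.

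Call a sequence of non-zero rational functions $u_n$ \emph{moderate} if $\deg(\partial u_n/u_n)$ is bounded for every $\partial$.
Non-zero sequences of bounded degree are moderate, and so are arbitrary integer powers of a fixed non-zero function.
Products and quotients of moderate sequences are moderate.
The next lemma is a qualitative form of the estimates in \cite{brm,voloch}.

\begin{lemma}\label{lem:sums}
Let $s\ge1$, and let $(u_{1,n}),\dots,(u_{s,n})$ be moderate sequences with $\deg(u_{i,n}/u_{j,n})\to\infty$ for $i\ne j$.
Then $u_{1,n}+\dots+u_{s,n}\ne0$ for all large $n$.
\end{lemma}

\begin{proof}
We use induction on $s$, the case $s=1$ being trivial.
Suppose the sum vanishes along a subsequence, and divide by $u_{s,n}$ to arrange $u_{s,n}=1$.
Then $u_{1,n}$ is eventually non-constant.
Along a further subsequence, there is a fixed $\partial$ for which $P=\{i:\partial u_{i,n}\ne0\}$ is a fixed set with $1\in P$ and $s\notin P$.
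For $i\in P$, the function $\partial u_{i,n}$ is $u_{i,n}$ times a non-zero function of bounded degree.
These derivatives thus satisfy the hypotheses, and they sum to zero, contradicting the inductive assumption.
\end{proof}

\section{Proofs}\label{app:proofs}

\begin{proof}[\bf Proof of Proposition~\ref{prop:local}]
Write $\mu=\sum_{j=1}^{m}c_j\delta_{x_jH_0}$.
Suppose the claim fails.
Along a subsequence, there are then monomials $y_n=\prod_if_i^{a_i(n)}\in R_{\lambda_n}$ with
\begin{equation}\label{eq:contra}
\sum_{j:\,x_jH_0\in Q}c_j\,y_n^{x_j}\ne0 .
\end{equation}
Pass to a further subsequence on which $a_i(n)\to\infty$ for $i$ in a set $I$, possibly empty, and all other exponents are constant.
Write
\[
y_n=f_*\,p_n,\qquad p_n=\prod_{i\in I}f_i^{a_i(n)}\in R_{\beta_n},\qquad h=\prod_{i\in I}f_i\in R_\eta ,
\]
where $f_*$ does not depend on $n$.
Let $F$ be the face containing $\eta$ in its relative interior.
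It contains $\gamma_i$ for all $i\in I$, and hence contains $\beta_n$.
Since $\lambda_n-\beta_n$ is constant and $\depth(\lambda_n)\to\infty$, the face $F$ is not degenerate, that is, $(K_F)_0=H_0$.

\medskip\noindent\emph{Step 1: elements acting by scalars.}
Let $L$ be the group of $g\in G$ which act by a scalar on $W_\gamma$ for each $\gamma\in\Gamma\cap F$.
It normalizes $K_F$, and therefore $H_0$.
The commutator of an element of $L/H_0$ with an element of $M_0$ acts trivially on these spaces, so it lies in the finite group $K_F/H_0$.
As $M_0$ is connected, the commutator is trivial.
Hence $L/H_0\subseteq Q$.

\medskip\noindent\emph{Step 2: separating points by ratios.}
The increasing union $\Theta=\bigcup_{r\ge1}h^{-r}R_{r\eta}$ is a vector space of rational functions.
For $x,x'\in G$, write $x\approx x'$ if $\theta^x=\theta^{x'}$ for all $\theta\in\Theta$.
Each class of this relation is a union of cosets $xL$.
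A complex vector space is not a finite union of proper subspaces, so there is one $\theta\in\Theta$ with $\theta^{x_i}\ne\theta^{x_j}$ whenever $x_i\not\approx x_j$.

For large $n$, the monomial $y_n$ is divisible by any given power of $h$, so $y_n\theta^s\in R_{\lambda_n}$ for $0\le s<m$.
Therefore $\sum_jc_j\,y_n^{x_j}(\theta^{x_j})^s=0$ for these $s$.
Inverting a Vandermonde matrix over the function field gives
\begin{equation}\label{eq:classes}
\sum_{j:\,x_j\approx x}c_j\,y_n^{x_j}=0\qquad\text{for every }x\in G .
\end{equation}

\medskip\noindent\emph{Step 3: separating points by degree.}
We claim that if $x\approx x'$ and $xL\ne x'L$, then
\begin{equation}\label{eq:growth}
\deg\big(p_n^x/p_n^{x'}\big)\to\infty .
\end{equation}
Let $\gamma\in\Gamma\cap F$, and let $f,f'\in R_\gamma$ be non-zero.
By Lemma~\ref{lem:basic}(b), we can multiply both by a non-zero element of some $R_{r\eta-\gamma}$, so $f/f'$ is a ratio of two elements of $\Theta$.
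It follows that $u_\gamma=f^x/f^{x'}$ does not depend on the choice of $f$, and that $u_{\gamma+\gamma'}=u_\gamma u_{\gamma'}$.

Let $\Delta(\gamma)$ be the vector of exponents in the factorization of $u_\gamma$ into irreducible polynomials.
Only finitely many irreducibles are involved, and $\Delta$ extends to a linear map on $\Span F$.
Its kernel $E$ is a rational subspace, and $u_\gamma$ is constant exactly when $\gamma\in E$.
Since $\deg u_{\beta_n}\ge\|\Delta(\beta_n)\|_\infty$, it suffices to find a linear functional $\ell$ on $\Span F$ with $\ell|_E=0$ and $|\ell(\beta_n)|\to\infty$.

Suppose first that $E$ misses the relative interior of $F$.
By separation, some $\ell$ vanishes on $E$ and is positive on this relative interior.
Then $\ell(\gamma_i)\ge0$ for $i\in I$, and $\sum_{i\in I}\ell(\gamma_i)=\ell(\eta)>0$.
Hence $\ell(\beta_n)=\sum_{i\in I}a_i(n)\ell(\gamma_i)\to\infty$.

Suppose now that $E$ meets the relative interior of $F$.
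By rationality, $\Gamma_E=\Gamma\cap F\cap E$ spans $E$ and contains a point $\eta'$ of this relative interior.
Let $K\supseteq H_0$ be the closed group fixing $W_\gamma$ pointwise for all $\gamma\in\Gamma_E$.
We make two observations.

First, $K_0\subseteq L$.
Indeed, let $\gamma\in\Gamma\cap F$ and $0\ne v\in W_\gamma$.
By Lemma~\ref{lem:basic}(b), some non-zero product $f_vf_{v'}$ lies in some $R_{r\eta'}$, and is thus fixed by $K$.
By Lemma~\ref{lem:basic}(c), $v$ is an eigenvector of $K_0$.
As $v$ was arbitrary, $K_0$ acts on $W_\gamma$ by scalars.

Second, $K_0\ne H_0$.
For $\gamma\in\Gamma_E$, the element $w=x'^{-1}x$ acts on $W_\gamma$ by the constant $u_\gamma$, so $w$ normalizes $K$.
If $K_0=H_0$, then $w\in N$, so $w$ has an eigenvector $v$ in $W_\gamma$ for every $\gamma\in\Gamma\cap F$.
Computing $u_\gamma$ from $f_v$ shows that it is constant.
This gives $w\in L$, contrary to assumption.

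By Step 1, $K_0/H_0$ is therefore a non-trivial subtorus of $Q_0$.
Let $z$ be a non-trivial cocharacter of this subtorus.
For $\gamma\in\Gamma\cap F$, it acts on $R_\gamma$ with a single weight $\ell(\gamma)$.
This weight is additive in $\gamma$, and so defines a linear functional, which vanishes on $E$.
By Lemma~\ref{lem:basic}(a), there is a finite set $B\subset\Gamma$, independent of $n$, such that $R_{\lambda_n}$ is spanned by the products $R_{\gamma'}R_{\lambda_n-\gamma'}$ with $\gamma'\in B$ and $\lambda_n-\gamma'\in\Gamma\cap F$.
So every weight of $z$ on $W_{\lambda_n}$ equals $\ell(\beta_n)+O(1)$.
One of these weights is $\langle\chi_n,z\rangle$, which gives $|\ell(\beta_n)|\to\infty$.
This proves \eqref{eq:growth}.

\medskip\noindent\emph{Step 4: conclusion.}
For a coset $C=xL$, put $T_{C,n}=\sum_{j:\,x_j\in C}c_j\,y_n^{x_j}$.
If $x_j\in C$, then $p_n^{x_j}$ is a scalar multiple of $p_n^x$.
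Thus $T_{C,n}=b_{C,n}\,p_n^x$, where $b_{C,n}$ lies in the span of $f_*^{x_1},\dots,f_*^{x_m}$ and so has bounded degree.
Pass to a subsequence on which each $T_{C,n}$ is either always or never zero.
The non-zero sequences are moderate.
By \eqref{eq:growth}, the ratio of two of them from the same $\approx$-class has degree tending to infinity, while by \eqref{eq:classes} their sum over the class vanishes.
Lemma~\ref{lem:sums} shows that there are no non-zero sequences.
By Step 1, the sum in \eqref{eq:contra} is a sum of terms $T_{C,n}$, and we have a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:finite}]
Every compact Lie group has a finite subgroup meeting all of its components \cite[Lemme 5.11]{bs}, so $Q=Q_0\Psi$ with $\Psi$ finite.
Since $Q_0$ is central, the irreducible representations of $Q$ are the maps $t\psi\mapsto\chi(t)\sigma(\psi)$, where $\chi\in\Z^{\dim Q_0}$ is a character of $Q_0$, and $\sigma$ is an irreducible representation of $\Psi$ on which $\Psi\cap Q_0$ acts by $\chi$.
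We denote them by $(\chi,\sigma)$.

Write $\nu=\sum_jc_j\delta_{t_j\psi_j}$.
By the Peter--Weyl Theorem, $\tau_0(\nu)\ne0$ for some $\tau_0=(\chi_0,\sigma)$.
Right-invariance of $\nu$ implies that $\tau_0$ has a non-zero $J$-fixed vector.
Choose a matrix entry
\[
P(\chi)=\sum_jc_j\,\sigma(\psi_j)_{ab}\,\chi(t_j)\qquad\text{with}\qquad P(\chi_0)\ne0 .
\]
Let $\mathcal O\subset\C$ be the ring generated by the numbers $c_j\sigma(\psi_j)_{ab}$, the coordinates of the $t_j$ and their inverses, and $1/P(\chi_0)$.
It is finitely generated, so its quotient by a maximal ideal is a finite field.
Let $q$ be a multiple of the order of the multiplicative group of this field.
If $\chi\equiv\chi_0\pmod q$, then $P(\chi)$ has the same image in the field as the unit $P(\chi_0)$, so $P(\chi)\ne0$.

Let $Q_0[q]$ be the $q$-torsion subgroup of $Q_0$.
If $t\psi\in J$, then $t$ has finite order, because $t$ is central.
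So, replacing $q$ by a multiple, we may assume $J\subseteq Q_0[q]\Psi$ and $\Psi\cap Q_0\subseteq Q_0[q]$.
Choose $\chi_1\equiv\chi_0\pmod q$ with $|\langle\chi_1,z\rangle|>D$ for all $z\in Z$.
Then choose a multiple $q'$ of $q$ with $q'>D+|\langle\chi_1,z\rangle|$ for all $z\in Z$.

Let $\Phi=Q_0[q']\Psi$, and let $\rho$ be the restriction of $(\chi_1,\sigma)$ to $\Phi$.
It is irreducible, and agrees with $\tau_0$ on $J$.
Any irreducible $\tau$ containing $\rho$ has the form $(\chi,\sigma)$ with $\chi\equiv\chi_1\pmod{q'}$, and both claims follow.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
\emph{Part \textup{(i)}.}
We show that no $\mu\ne0$ annihilates $S$, using Definition~\ref{def:rich} only for $\Phi\subseteq Q$.
Suppose $\mu=\sum_jc_j\delta_{g_jH}$ does.
After a left translation, we may assume that $o$ lies in its support.
The measure $\tilde\mu=\sum_jc_j\sum_{a\in\bar H}\delta_{g_ja}$ on $G/H_0$ also annihilates $S$, since $\sum_{a\in\bar H}\pi_\lambda(a)$ maps $W_\lambda$ into $V_\lambda^H$.
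Its restriction $\nu=\tilde\mu|_Q$ is non-zero and right-invariant under $Q\cap\bar H$.

Enumerate the non-trivial cocharacters of $Q_0$, if there are any.
Apply Proposition~\ref{prop:finite} to the first $n$ of them, with $D=n$, to obtain $\Phi_n$ and $\rho_n$.
By richness, $\rho_n$ occurs in $W_{\lambda_n}$ for some $\lambda_n\in S$ of depth at least $n$.
It then occurs in an irreducible $Q$-subrepresentation $\tau_n\subseteq W_{\lambda_n}$.
We have $\tau_n(\nu)\ne0$ for every $n$, and the characters $\chi_{\tau_n}$ satisfy the hypothesis of Proposition~\ref{prop:local}.
This contradicts that proposition, and (i) follows from \eqref{eq:quadratic}.

\medskip\noindent\emph{Part \textup{(ii)}.}
The smallest face of $\mathcal C$ is a linear space, so its signatures are characters of $G$, and its group $K_F$ contains $[G,G]$.
If this face is not degenerate, then $H\supseteq[G,G]$, every $\A^{(\lambda)}$ is a scalar, and (i) applies.
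Otherwise depth is finite, so every cofinite subset $S'\subseteq S$ is rich.

For $\lambda\in S$, let $v_\lambda$ be the image under $\mathbf U_\lambda$ of a fixed unit vector in the range of $\A^{(\lambda)}$.
These vectors are independent and uniform on the unit spheres of the spaces $V_\lambda^H$.
Let $\Omega_m$ be the real-analytic manifold of $m$-tuples of distinct points of $X$ with non-zero weights, whose elements we view as measures.
We claim that for every connected analytic submanifold $Y\subseteq\Omega_m$ and every cofinite $S'$, the event
\[
\big\{\text{some }\mu\in Y\text{ satisfies }\pi_\lambda(\mu)v_\lambda=0\text{ for all }\lambda\in S'\big\}
\]
has probability zero.
This event is the projection of a $\sigma$-compact set, and so is measurable.

We use induction on $\dim Y$.
Fix $\mu_0\in Y$.
By the proof of (i), it fails to annihilate some $\lambda\in S'$, and then $\pi_\lambda(\mu_0)v_\lambda\ne0$ almost surely.
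This settles the case $\dim Y=0$.
In general, condition on such a $v_\lambda$.
The analytic function $\mu\mapsto\|\pi_\lambda(\mu)v_\lambda\|^2$ is not identically zero on $Y$, so its zeros are covered by countably many connected analytic submanifolds of smaller dimension.
Applying the inductive assumption to each of them, with $S'\setminus\{\lambda\}$, proves the claim.
Taking for $Y$ the components of all the $\Omega_m$, and using \eqref{eq:quadratic}, gives (ii).

\medskip\noindent\emph{Part \textup{(iii)}.}
Choose $\Phi$, $\rho$ and $D$ such that $\rho$ has a non-zero $(\Phi\cap\bar H)$-fixed vector, but occurs in no $W_\lambda$ with $\lambda\in S$ and $\depth(\lambda)\ge D$.
Let
\[
\mu_0=\sum_{\phi\in\Phi}\overline{\tr\rho(\phi)}\,\delta_{\phi o}.
\]
Up to a constant, this is the $\rho$-isotypic part of the cyclic vector $\delta_o$ in the permutation representation on $\Phi o=\Phi/(\Phi\cap\bar H)$.
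That representation contains $\rho$, so $\mu_0\ne0$.
Similarly, $\pi_\lambda(\mu_0)v$ is a multiple of the $\rho$-isotypic part of $v$ in $W_\lambda$.
Hence $\mu_0$ annihilates all $\lambda\in S$ of depth at least $D$, which proves the first claim.

Now let $X$ be tame, and let $F$ be a degenerate face.
If $\lambda$ is within distance $D$ of $F$, then by Lemma~\ref{lem:basic}(a) each monomial in $R_\lambda$ is a $K_F$-invariant function times a monomial from a finite list.
So there is a finite set $\Xi_F\subset\R$ such that, for all these $\lambda$, the space $W_\lambda$ lies in the sum of the eigenspaces of $z_F$ on $V_\lambda$ with eigenvalues in $i\Xi_F$.
For any $t_F\in\R$, the measure
\[
\alpha_F=\prod_{\xi\in\Xi_F}\big(\delta_{\exp(t_Fz_F)}-e^{it_F\xi}\delta_e\big)
\]
on $G$, where the product is convolution, therefore satisfies $\pi_\lambda(\alpha_F)W_\lambda=0$.

Form $\mu$ by convolving $\mu_0$ on the left, first with the $\alpha_F$ for which $z_F\in\fr n$, and then with the remaining ones.
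This measure annihilates all of $S$.
Indeed, $\pi_\lambda(\mu_0)$ maps $V_\lambda^H$ into $W_\lambda$, and the factors of the first kind preserve $W_\lambda$.
The factors of the second kind commute, so any one of them can be applied before the others.
Thus each $\alpha_F$ can be made to act on a vector of $W_\lambda$.

It remains to choose the $t_F$ so that $\mu\ne0$.
Suppose that the measure $\mu'$ built before applying $\alpha_F$ is non-zero, and let $x$ be in its support.
Then $x=aw\,o$, where $w\in N$ and $a$ centralizes $z_F$, with $a=e$ if $z_F\in\fr n$.
The isotropy algebra of $x$ is $\mathrm{Ad}(a)\fr h$, which does not contain $z_F$.
So we can choose $t_F$ for which $x$ has an infinite orbit under the powers of $\exp(t_Fz_F)$.
Measures on this orbit are Laurent polynomials, and $\alpha_F$ multiplies them by a non-zero polynomial.
Hence $\alpha_F*\mu'\ne0$, which completes the proof of (iii).

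Finally, suppose Definition~\ref{def:rich} holds for all $\Phi\subseteq Q$.
It then holds for these $\Phi$ with $S$ replaced by $\{\lambda\in S:\depth(\lambda)\ge D\}$, for any $D$.
By the proof of (i), no non-zero measure annihilates this set, and by the construction of $\mu_0$, the spectrum $S$ is rich.
\end{proof}

The last proof uses two published results.

\begin{result}[\cite{gs,vinberg}]\label{res:gelfand}
If $(G,H)$ is a Gelfand pair, then generic $G$-orbits in $T^*(G/H)$ are coisotropic.
Equivalently, $[\fr g,\xi]\cap\fr m=[\fr h,\xi]$ for all $\xi$ in a dense open subset of $\fr m$.
\end{result}

\begin{result}[\cite{grinberg}]\label{res:radon}
Let $\F$ be $\R$, $\C$ or $\mathbb H$, and let $\U(s,\F)$ be the group of linear isometries of $\F^s$.
If $\min(b,s-b)\le\min(a,s-a)$, then $L^2(\Gr(b,\F^s))$ is isomorphic to a $\U(s,\F)$-subrepresentation of $L^2(\Gr(a,\F^s))$.
\end{result}

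\begin{proof}[\bf Proof of Proposition~\ref{prop:tame}]
Put $\fr m_F=\fr k_F\cap\fr m$.
If $\fr k_F\cap\fr n\ne\fr h$, we may take $z_F\in\fr n$.
Call the remaining degenerate faces \emph{exceptional}.
Since $\fr n=\fr h\oplus\fr m^{H_0}$, these are the degenerate faces for which $\fr m_F$ has no non-zero $H_0$-fixed vector.

\medskip\noindent\emph{Case \textup{(a)}.}
If $\fr n=\fr g$, no face is exceptional.
Otherwise, for exceptional $F$ we have $\fr m_F\subseteq\fr n^\perp$, and $\fr n\oplus\fr m_F$ is a subalgebra because $\fr n$ normalizes $\fr k_F$.
Maximality gives $\fr m_F=\fr n^\perp$, so a single element serves all exceptional faces.

\medskip\noindent\emph{Case \textup{(b)}.}
Let $F$ be exceptional.
Then $\fr h$ is a maximal abelian subalgebra of $\fr k_F\ne\fr h$, so $\fr k_F$ has a root $\beta$ and a corresponding subalgebra $\fr s\cong\fr{su}(2)$.
Suppose $\fr s$ acts non-trivially on $V_\lambda$ for some $\lambda\in\Gamma\cap F$.
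Then $V_\lambda$ has two $\fr h$-weights $\theta$ and $\theta+\beta$.
As $G$ is semisimple, the weights of a weight basis $v_1,\dots,v_r$ of $V_\lambda$ sum to zero.
In the product $f_{v_1}\cdots f_{v_r}$, replace one factor of weight $\theta$ by a factor of weight $\theta+\beta$.
This produces a non-zero vector of weight $\beta$ in $V_{r\lambda}$.
Applying the lowering operator of $\fr s$ to it gives a vector of $W_{r\lambda}$ which is not fixed by $\fr s$, contradicting $r\lambda\in F$.

So $\fr s$, and hence the ideal it generates, acts trivially on every $V_\lambda$ with $\lambda\in\Gamma\cap F$.
Thus $\fr k_F$ contains a simple ideal of $\fr g$.
Choose one element outside $\fr h$ in each simple ideal.
These elements commute, and serve all exceptional faces.

\medskip\noindent\emph{Case \textup{(c)}.}
Take $\xi\in\fr m$ as in Result~\ref{res:gelfand}, with a centralizer $\fr g_\xi$ of minimal dimension, and with non-zero projection $\xi_F$ to $\fr m_F$ for each degenerate $F$.
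Since $\fr m_F$ is $\fr h$-invariant, $\xi_F$ is orthogonal to $[\fr h,\xi]$.
Hence $\xi_F\in([\fr g,\xi]\cap\fr m)^\perp=\fr g_\xi+\fr h$.

For $\xi'\in\fr m$, the rank of the skew form $\langle\xi+t\xi',[\cdot,\cdot]\rangle$ on $\fr g$ is maximal at $t=0$.
Its derivative in $t$ therefore vanishes on the kernel $\fr g_\xi$, which shows that $[\fr g_\xi,\fr g_\xi]\subseteq\fr h$.
So $\xi_F\in z_F+\fr h$ for some $z_F$ in the center of $\fr g_\xi$.
These elements commute, and $z_F\in\fr k_F\setminus\fr h$.

\medskip\noindent\emph{Case \textup{(d)}.}
Let $\hat G=\U(n,\F)$ and $\hat H=\prod_{i=1}^m\U(n_i,\F)$ with $n_1\le\dots\le n_m$, so that $G=\hat G_0$ and $H=\hat H\cap G$.
By (c) we may assume $m\ge3$, and by (b) we may then exclude $\F=\R$ with $n=4$.
The off-diagonal blocks $\fr m_{ij}$ are now irreducible and pairwise inequivalent $H$-modules.
Since $H\subseteq N$ normalizes $K_F$, a degenerate face has $\fr m_{ij}\subseteq\fr k_F$ for some $i\ne j$.

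Let $\lambda\in\Gamma\cap F$, and let $V$ be the representation of $\hat G$ induced from $V_\lambda$, so that $V^{\hat H}\cong V_\lambda^H$.
Let $K_{ij}\supset\hat H$ be the group obtained by merging blocks $i$ and $j$.
Then $V^{K_{ij}}=V^{\hat H}$.
Suppose $l\notin\{i,j\}$ and $n_l\le n_j$.
Apply Result~\ref{res:radon} with $s=n_i+n_j+n_l$, $b=n_l$ and $a=n_j$.
Frobenius reciprocity, used on the vectors of $V$ fixed by all other blocks, gives
\[
\dim V^{\hat H}=\dim V^{K_{ij}}\le\dim V^{K_{il}}\le\dim V^{\hat H}.
\]
So $V^{K_{il}}=V^{\hat H}$.
After at most two such replacements, we find that $\fr m_{12}$ kills $V_\lambda^H$ for all $\lambda\in\Gamma\cap F$.

To pass from $H$ to $H_0$, let $f\in R_\lambda$ with $\lambda\in F$, and let $z\in\fr m_{12}$.
The coefficients of the polynomial $\prod_{a\in\bar H}(T-f^a)$ come from the spaces $V_{r\lambda}^H$, so they are fixed by $\exp(tz)$.
Thus $f^{\exp(tz)}$ is always one of its finitely many roots, and equals $f$ by continuity.
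Hence $\fr m_{12}\subseteq\fr k_F$ for every degenerate face, and a single element serves them all.

\medskip\noindent\emph{Case \textup{(e)}.}
The faces are the products $F_1\times F_2$, and $K_{F_1\times F_2}=K_{F_1}\times K_{F_2}$.
If such a face is degenerate, then so is one of its factors, and we use the element chosen for that factor.
\end{proof}

\end{document}
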